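# WHEN THE SECOND VARIATION DECIDES THE WEAK MINIMALITY IN PROBLEMS LINEAR IN THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems linear in an unconstrained control, with endpoint equalities and inequalities, whose data are measurable in time and twice smooth in the state. The second variation is called decisive if the reference process is a weak minimum in every such problem with the same linearization and second variation, where additional states vanishing on the critical cone are allowed. We prove that this happens exactly when the second variation is positive on the critical cone with respect to an explicit non-quadratic order, made of products of the state and costate variations. For a unique multiplier and a nonzero control matrix, the criterion splits into positivity with respect to the state alone and a monotone factorization of $H_{xu}$. For Bolza problems having a normal multiplier, the state alone suffices if each end of the interval is free or satisfies local Lipschitz, constant rank and controllability conditions.

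**Keywords.** Critical cone; Divisor; Order of minimum; Second variation; Singular extremal.

**2020 Mathematics Subject Classification.** 49K15, 49K27.

## 1. Statement of the Problem and the Main Results

On a fixed interval $[0,T]$ we study Problem A:

$$J=\varphi_0(p)\to\min,\qquad p=(x(0),x(T)),\tag{1.1}$$
$$\varphi_i(p)\le 0\quad(i=1,\dots,\nu),\qquad \eta(p)=0,\tag{1.2}$$
$$\dot x=f(t,x)+F(t,x)u.\tag{1.3}$$

The pair $w=(x,u)$ ranges over $W=AC^n[0,T]\times L_\infty^r[0,T]$. Solutions of (1.3) are called *processes*. A *weak minimum* is a local minimum in the norm $\|w\|=\|x\|_C+\|u\|_\infty$.

Fix a process $\hat w$ satisfying (1.2). The endpoint functions are assumed to be $C^2$. In a tube around $\hat x$, the functions $f,F$ are measurable in $t$ and, together with their first two $x$-derivatives, are bounded and continuous in $x$ uniformly in $t$. No continuity in $t$ is required.

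We discard inactive inequalities and assume $J(\hat w)=0$. Put $g=(\varphi_0,\dots,\varphi_\nu,\eta)\in\mathbb R^m$ and
$$\mathcal N=\mathbb R_-^{\nu+1}\times\{0\},\qquad \sigma(w)=\operatorname{dist}(g(p),\mathcal N).$$
Let $X\subset W$ be the space of solutions of the linearized system
$$\dot{\bar x}=A(t)\bar x+B(t)\bar u,\qquad B(t)=F(t,\hat x(t)).\tag{1.4}$$
The critical cone is $K=\{\bar w\in X: g'\bar p\in\mathcal N\}$.

Let $\Lambda$ be the set of Euclidean unit rows $\lambda=(\alpha_0,\dots,\alpha_\nu,\beta)$, with all $\alpha_i\ge0$, for which some $\psi$ satisfies
$$\dot\psi=-\psi A,\qquad \psi B=0,\qquad \psi(0)=\lambda g_{x_0},\qquad\psi(T)=-\lambda g_{x_T}.$$
We assume that $\Lambda$ is nonempty. With $H=\psi(f+Fu)$, $Q[\lambda]=-H_{xx}$ and $P[\lambda]=-H_{ux}$, the second variation is
$$\Omega[\lambda](\bar w)=\lambda g''[\bar p,\bar p]+\int_0^T\big((Q\bar x,\bar x)+2(P\bar x,\bar u)\big)dt,\qquad \Omega[\Lambda]=\max_{\lambda\in\Lambda}\Omega[\lambda].$$
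A star denotes transposition, and $c,C$ are positive constants that may change from line to line.

For $C^2$ data, Dmitruk [1, 2] proved that a weak minimum is guaranteed by the inequality $\Omega[\Lambda]\ge c\gamma_D$ on $K$, where
$$\gamma_D(\bar w)=|\bar x(0)|^2+\int_0^T|\bar y|^2dt+|\bar y(T)|^2,\qquad \dot{\bar y}=D(t)\bar u,\quad\bar y(0)=0.$$
The basic choice is $D=I$. By [1, Sec. 7], one may take any *divisor*, that is, a bounded measurable $D$ such that $B=\widetilde BD$ and $P^*[\lambda]=\widetilde P^*[\lambda]D$ with Lipschitz $\widetilde B,\widetilde P$. The same section asks whether one may use the *state order*
$$\gamma'(\bar w)=|\bar p|^2+\int_0^T|\bar x|^2dt,$$
and answers that in general one may not. The extensions of this theory in [3, 4, 5] keep an order of the type $\gamma_I$, and the Hamiltonian approach of [6] assumes independent control fields.

Thus the order can be refined, but not always down to $\gamma'$. We ask where the refinement stops. In other words, what is the weakest sufficient condition that can be stated in terms of (1.4), $K$ and the forms $\Omega[\lambda]$?

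**Definition 1.1.** A *comparison problem* is a problem of the above class with a state $(x,s)$, the same control $u$, and the reference process $(\hat x,0,\hat u)$, such that:

1. its linearized system is (1.4) together with $\dot{\bar s}=0$, and its critical cone is $\{(\bar x,0,\bar u):(\bar x,\bar u)\in K\}$;
2. its second variations, as forms in the independent variables $(\bar x,\bar s,\bar u)$, are exactly the forms $\Omega[\lambda](\bar x,\bar u)$, $\lambda\in\Lambda$, up to a common positive factor.

The second variation is *decisive* if the reference process is a weak minimum in every comparison problem.

The variable $s$ may be absent, so Problem A is itself a comparison problem. We use $s$ mainly to add integral terms to the cost and constraints.

For $\lambda\in\Lambda$, let $\bar\psi$ be the costate variation caused directly by $\bar u$:
$$\dot{\bar\psi}=-\bar\psi A+\bar u^*P[\lambda],\qquad\bar\psi(T)=0.$$
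Our order is
$$\Gamma[\lambda](\bar w)=\gamma'(\bar w)+\int_0^T|\bar x|\,|\bar\psi|\,dt+\|\bar x\|_1\big(|\bar\psi(0)|+\|\bar\psi\|_1\big).\tag{1.5}$$
We say that the *growth condition* holds if $\sigma(w)\ge b\,\gamma'(w-\hat w)$ for some $b>0$ and all processes $w$ near $\hat w$.

**Theorem 1.2.** *The following assertions are equivalent.*

*a) There is $c>0$ such that*
$$\max_{\lambda\in\Lambda}\big(\Omega[\lambda](\bar w)-c\,\Gamma[\lambda](\bar w)\big)\ge0\qquad\text{for all }\bar w\in K.\tag{1.6}$$

*b) The growth condition holds in every comparison problem.*

*c) The second variation is decisive.*

No rank, controllability or normality assumption is made here. To compare (1.6) with the known conditions, put
$$\gamma_\psi[\lambda](\bar w)=\gamma'(\bar w)+|\bar\psi(0)|^2+\int_0^T|\bar\psi|^2dt .$$
For any divisor, $\bar x-\widetilde B\bar y$ and $\bar\psi^*-\widetilde P^*\bar y$ satisfy linear equations with forcing terms $O(|\bar y|)$. Hence
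$$\Gamma[\lambda]\le C\gamma_\psi[\lambda],\qquad \gamma_\psi[\lambda]\le C\gamma_D\qquad\text{on }X.\tag{1.7}$$
So every divisor condition implies (1.6). In Example 2 of Section 6, (1.6) holds while all the divisor conditions fail.

For a unique multiplier, the criterion becomes quadratic. We say that *condition* (S) holds on an interval if there is a bounded symmetric matrix function $S$ on it with
$$P^*(t)=S(t)B(t)\ \text{ a.e.},\qquad S(t')-S(t)\le C(t'-t)I\ \text{ for }t<t'.\tag{S}$$
This strengthens the Goh condition that $PB$ be symmetric.

**Theorem 1.3.** *Let $\Lambda$ be a singleton, and let $B\ne0$ on a set of positive measure. The following assertions are equivalent.*

*a) The second variation is decisive.*

*b) $\Omega\ge c\gamma_\psi$ on $K$ for some $c>0$.*

*c) $\Omega\ge c\gamma'$ on $K$ for some $c>0$, and* (S) *holds on $[0,T]$.*

*If they fail, $r\ge2$, and $f,F,\hat u$ are $C^\infty$, then the weak minimum is absent in a comparison problem whose data are $C^2$ in all variables.*

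For $C^2$ data, the sufficiency of b) also follows from [1, Sec. 7], by taking the divisor obtained by stacking $B$ over $P^*$. Theorem 1.3 shows that this choice cannot be improved.

Finally, consider the *Bolza problem*, in which $\int_0^T(f^0(t,x)+F^0(t,x)u)\,dt$ is added to the cost (1.1). It becomes Problem A on introducing a state $x^0$ with $\dot x^0=f^0+F^0u$ and $x^0(0)=0$. In the next theorem, $A,B,P,\gamma'$ refer to $x$ only.

We call the end $t=0$ *regular* in either of two cases:

- it is *free*, that is, the constraints (1.2) do not involve $x(0)$;
- on some interval $[0,\delta]$ the matrices $B,P[\lambda]$ are Lipschitz and $B$ has constant rank, and (1.4) is completely controllable on $[0,t]$ for every $t\in(0,\delta]$.

Regularity of $t=T$ is defined symmetrically.

**Theorem 1.4.** *a) Suppose that a Bolza problem has a multiplier with $\alpha_0>0$ and that both ends are regular. Then the second variation is decisive if and only if, for some $c>0$,*
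$$\Omega[\Lambda]\ge c\gamma'\quad\text{on }K.\tag{1.8}$$

*b) Let $A,B$ be real-analytic on $[0,T]$, and let* (1.4) *be completely controllable. Consider all Bolza problems with this linearized system, Lipschitz $P$, and no constraints other than fixed $x(0)$ and $x(T)$. Then* (1.8) *implies decisiveness in all of them if and only if the rank of $B(t)$ attains its maximum both at $t=0$ and at $t=T$.*

Under the hypotheses of a), the state order is therefore sufficient for a weak minimum, however $B$ degenerates or jumps away from the ends.

The necessity statements concern the class of comparison problems. An individual problem may have a minimum without (1.6). We claim smoothness of the comparison problems in $t$ only in the last assertion of Theorem 1.3.

Several tools come from earlier work. The language of orders is that of Levitin, Milyutin and Osmolovskii [7]. Enlarged critical cones go back to Maurer and Zowe [8], and coercivity in the norm of the state is used for elliptic problems by Casas [9]. Matrices of bounded variation as in (S) belong to the singular linear-quadratic theory of Jacobson and Speyer [10] and Molinari [11], and Lemma 4.1 is a version of their result. Definition 1.1 and Lemma 3.1 are modeled on the sufficiency of jets in singularity theory [12].

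## 2. Passage to a Wider Cone and Proof of Sufficiency

**2.1. Normalization.** Substitute $x=\hat x+\Phi\xi$ and $u=\hat u+v$, where $\dot\Phi=A\Phi$, $\Phi(0)=I$. This preserves our assumptions, the Lagrange function and Definition 1.1. It replaces $\bar\psi$ by $\bar\psi\Phi$, $S$ by $\Phi^*S\Phi$, and each order by an equivalent one. We may therefore assume
$$\hat w=0,\qquad f(t,0)=0,\qquad A=f_x(t,0)=0 .$$

Write $g'=(G_0,G_T)$. For any $w\in W$, define the vectors
$$Lw=(G_0+G_T)x(0)+G_T\int_0^TBu\,dt,$$
$$\omega(w)=g''[p,p]+G_T\int_0^T\big(f_{xx}[x,x]+2(F_xx)u\big)dt,$$
with the derivatives taken at zero. Taylor's formula gives, as $\|w\|\to0$,
$$g(p)=Lw+\tfrac12\omega(w)+G_T\int_0^T(\dot x-f-Fu)\,dt+o(\gamma'(w)).\tag{2.1}$$

On $X$ we have $Lw=g'p$. Put $Y=LW=LX$. Then $\Lambda$ is the set of unit vectors in the polar cone of $\mathcal N+Y$. Moreover, $\psi=-\lambda G_T$ and $\Omega[\lambda]=\lambda\omega$, and
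$$\operatorname{dist}(v,\mathcal N+Y)=\max_{\lambda\in\Lambda}(\lambda v)^+\qquad(v\in\mathbb R^m).\tag{2.2}$$

Fix a subspace $X_0\subset X$ that $L$ maps bijectively onto $Y$. Hoffman's lemma [13], applied to the polyhedral cone $Y\cap\mathcal N$, gives for each $w\in W$ an element $\tilde w\in X_0$ with
$$L(w+\tilde w)\in\mathcal N,\qquad\|\tilde w\|\le C\operatorname{dist}(Lw,\mathcal N).\tag{2.3}$$

**2.2. The wider cone.** Let $K_\varepsilon$ consist of all $w\in W$ such that
$$|\dot x-Bu|\le\varepsilon\big(|x(t)|+\|x\|_1\big)\ \text{ a.e.},\qquad\operatorname{dist}(Lw,\mathcal N)\le\varepsilon\|x\|_1 .$$

**Lemma 2.1.** *Condition* (1.6) *holds with some $c>0$ if and only if, for some $\varepsilon>0$,*
$$\Omega[\Lambda]\ge\varepsilon\gamma'\quad\text{on }K_\varepsilon.\tag{2.4}$$

*Proof.* Let $\mathcal D_\delta(\bar x)$ be the convex set of all $d\in AC^n$ with
$$|d(0)|\le\delta\|\bar x\|_1,\qquad|\dot d(t)|\le\delta\big(|\bar x(t)|+\|\bar x\|_1\big).$$
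For such $d$ we have $\|d\|_C\le C\delta\|\bar x\|_1$. Hence, for small $\delta$, passing from $\bar x$ to $\bar x+d$ changes each of the quantities $\|\bar x\|_1$, $|\bar x(t)|+\|\bar x\|_1$ and $\gamma'$ by a factor of at most 2. Also,
$$\omega(\bar x+d,\bar u)=\omega(\bar w)+\ell(d)+O(\delta\gamma'(\bar w)),\qquad \ell(d)=2G_T\int_0^T(F_xd)\bar u\,dt.\tag{2.5}$$
Integration by parts gives $\lambda\ell(d)=-2\bar\psi(0)d(0)-2\int_0^T\bar\psi\dot d\,dt$. Therefore
$$\min_{d\in\mathcal D_\delta(\bar x)}\lambda\ell(d)=-2\delta\big(\Gamma[\lambda](\bar w)-\gamma'(\bar w)\big).\tag{2.6}$$

Assume (1.6), and take $w\in K_\varepsilon$ with small $\varepsilon$. Let $\tilde w$ be given by (2.3). Let $\bar w\in X$ have the initial value $x(0)+\tilde x(0)$ and the control $u+\tilde u$. Then $\bar w\in K$ and $\bar x-x\in\mathcal D_{C\varepsilon}(x)$, whence $x-\bar x\in\mathcal D_{2C\varepsilon}(\bar x)$.

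Replacing $u$ by $\bar u$ changes $\omega(w)$ by $O(\|x\|_1\|\tilde u\|_\infty)=O(\varepsilon\gamma'(w))$. For the multiplier that (1.6) assigns to $\bar w$, formulas (2.5) and (2.6) now give
$$\Omega[\lambda](w)\ge(c-C\varepsilon)\,\Gamma[\lambda](\bar w)\ge\tfrac c4\gamma'(w).$$
This proves (2.4) for small $\varepsilon$.

Conversely, assume (2.4), and take $\bar w\in K$. If $\bar x\equiv0$, both terms in (1.6) vanish, so let $\bar x\not\equiv0$. For a small $\delta$ independent of $\bar w$, we have $(\bar x+d,\bar u)\in K_\varepsilon$ for all $d\in\mathcal D_\delta(\bar x)$.

By (2.2) and (2.5), after a further decrease of $\delta$, the convex set $\omega(\bar w)+\ell(\mathcal D_\delta(\bar x))$ lies at a distance at least $\frac\varepsilon4\gamma'(\bar w)$ from the cone $\mathcal N+Y$. Separating the two sets, we get a single $\lambda\in\Lambda$ with
$$\lambda\omega(\bar w)+\lambda\ell(d)\ge\tfrac\varepsilon4\gamma'(\bar w)\qquad\text{for all }d\in\mathcal D_\delta(\bar x).$$
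By (2.6), this yields (1.6) with $c=\min(2\delta,\varepsilon/4)$. □

**2.3. Proof of a) ⇒ b) ⇒ c) in Theorem 1.2.** The form $\Omega[\lambda]$ on $W$ determines $P[\lambda]$. Hence condition a) passes to every comparison problem, and it suffices to prove the growth condition in Problem A.

Let $\varepsilon$ be as in (2.4). We need only consider processes with $\|w\|\to0$ and $\sigma(w)\le\gamma'(w)$. For them $\|\dot x\|_\infty\to0$, so
$$\gamma'(w)\le C\|x\|_C^2\le C\big(\|x\|_C+\|\dot x\|_\infty\big)\|x\|_1=o(\|x\|_1).$$
Consequently $\omega(w)=o(\|x\|_1)$, and (2.1) gives $\operatorname{dist}(Lw,\mathcal N)=o(\|x\|_1)$. In addition, $|\dot x-Bu|\le C\|w\|\,|x|$. Thus $w\in K_\varepsilon$ when $\|w\|$ is small, and
$$\sigma(w)\ge\max_{\lambda\in\Lambda}\lambda g(p)=\tfrac12\Omega[\Lambda](w)+o(\gamma'(w))\ge\tfrac\varepsilon4\gamma'(w).$$

This proves b). A nearby process satisfying the constraints with $J<0$ would have $\sigma=0$, hence $x\equiv0$ and $J=0$, a contradiction. So b) implies c). □

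## 3. Proof of Necessity in Theorem 1.2

We will repeatedly add to $g$ an integral $\int_0^Th(t,x,u)\,dt$, where $h$ is affine in $u$ and vanishes at zero together with $h_x$ and $h_u$. This means introducing a state $s\in\mathbb R^m$ with $\dot s=h$ and $s(0)=0$, and replacing $g$ by $g+s(T)$.

On the new critical cone $\bar s=0$, and the new multipliers are $(\lambda,-\lambda)/\sqrt2$ with $\lambda\in\Lambda$. Apart from the factor $1/\sqrt2$, the function $H$ acquires the term $-\lambda h$.

A comparison problem for a comparison problem is again one for Problem A. Hence the implication c) ⇒ a) follows from Lemma 2.1 and the next two lemmas.

**3.1. From absence of growth to absence of a minimum.**

**Lemma 3.1.** *If the growth condition fails, then the weak minimum is absent in some comparison problem. That problem is obtained by adding to $g$ the term*
$$\rho(x(0))+\rho(x(T))+\int_0^T\rho(x)\,dt,$$
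*where $\rho\in C^2(\mathbb R^n,\mathbb R^m)$ vanishes at zero together with its first two derivatives.*

*Proof.* Take processes $w_k\to0$ with $\gamma_k:=\gamma'(w_k)>0$ and $\sigma(w_k)=o(\gamma_k)$. Choose $v_k\to0$ such that $g(p_k)+\gamma_kv_k$ lies in $\mathcal N$ and has a negative cost component.

Let $\mu$ be the Lebesgue measure on $[0,T]$ plus unit masses at $0$ and $T$, so that $\gamma_k=\int|x_k|^2d\mu$. Put
$$a_k=\sqrt{\gamma_k/(4T+8)},\qquad b_k=\|x_k\|_C .$$
Then $a_k<b_k$, and after passing to a subsequence, $b_{k+1}<a_k/4$.

Take smooth functions $\chi_k:\mathbb R^n\to[0,1]$ equal to $1$ for $a_k\le|x|\le b_k$ and supported in $a_k/2\le|x|\le2b_k$. They can be chosen with $|D^j\chi_k(x)|\le C|x|^{-j}$ for $j=1,2$, uniformly in $k$. Their supports are disjoint. The nonnegative numbers
$$m_{ki}=\gamma_k^{-1}\int|x_k|^2\chi_i(x_k)\,d\mu$$
satisfy $m_{kk}\ge3/4$, $\sum_im_{ki}\le1$, and $m_{ki}=0$ for $i<k$.

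So the matrix $(m_{ki})$ acts on the Banach space of sequences tending to zero, and its distance from the identity is at most $1/2$. Hence there are vectors $\theta_i\to0$ with $\sum_im_{ki}\theta_i=v_k$ for all $k$.

The function $\rho(x)=\sum_i\theta_i|x|^2\chi_i(x)$ has the required properties, and $\int\rho(x_k)\,d\mu=\gamma_kv_k$. In the new problem, the processes $w_k$ satisfy all the constraints and have negative cost. □

**3.2. Oscillating coefficients.** An element of $K_\varepsilon$ solves a slightly perturbed linearized system. Definition 1.1 does not allow us to change the linearization, but a small oscillating control acting on a small oscillating coefficient has the same effect.

**Lemma 3.2.** *If* (2.4) *fails for every $\varepsilon>0$, then the growth condition fails in some comparison problem.*

*Proof. Step 1: removing the nonlocal term.* Add a scalar state $q$ with $\dot q=0$ and the constraint $q(0)=0$. The multiplier of this constraint is zero, so we obtain a comparison problem.

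Given $\varepsilon\le1$ and $w\in K_{\varepsilon^2}$ with $\Omega[\Lambda](w)<\varepsilon^2\gamma'(w)$, complete $w$ by $q\equiv\varepsilon\|x\|_1$. The residual in the linearized system is at most $2\varepsilon|(x(t),q)|$. The residual in the linearized constraints is at most $2\varepsilon\|(x,q)\|_1$.

Renaming the variables, we may therefore assume that for each $\varepsilon>0$ some $w\in W$ satisfies
$$|\dot x-Bu|\le\varepsilon|x(t)|,\qquad\operatorname{dist}(Lw,\mathcal N)\le\varepsilon\|x\|_1,\qquad\Omega[\Lambda](w)<\varepsilon\gamma'(w).\tag{3.1}$$
The last inequality forces $x\not\equiv0$.

*Step 2: a family of comparison problems.* Consider bounded measurable pairs $\Theta=(E,R)$ of linear maps $E(t):\mathbb R^n\to\mathbb R^n$ and $R(t):\mathbb R^n\to Y$. Given $x(0)$, $u$ and $\Theta$, define $x$ and $\mathcal G$ by
$$\dot x=f+Fu+Ex,\qquad\mathcal G=g(p)+\int_0^T(R-G_TE)x\,dt.\tag{3.2}$$
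By (2.1),
$$\mathcal G=Lw+\int_0^TRx\,dt+\tfrac12\omega(w)+o(\gamma'(w)).\tag{3.3}$$
The right-hand side and the integrand in (3.2) are affine in $(u,\Theta)$. By Gronwall's lemma, weak-* convergence of a sequence $(u,\Theta)$ therefore implies uniform convergence of $x$ and convergence of $\mathcal G$.

Let $\mathcal T$ be the Banach space of continuous pairs $\Theta$. For $\Theta\in\mathcal T$, let Problem $\mathrm A_\Theta$ be given by (3.2) with $u_1\Theta$ in place of $\Theta$, and with $\mathcal G$ as its vector of cost and constraints. Here $u_1$ is the first component of $u$.

This problem is linear in the control, and the added terms are bilinear in $(x,u)$. Their contribution to $H$ is
$$u_1(\psi E-\lambda R+\lambda G_TE)x=0,$$
because $\psi=-\lambda G_T$ and $\lambda Y=0$. So $\mathrm A_\Theta$ is a comparison problem.

For large $k$, let $U_k$ be the set of $\Theta\in\mathcal T$ for which $\mathrm A_\Theta$ has a process with
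$$\|w\|<1/k,\qquad\operatorname{dist}(\mathcal G,\mathcal N)<\gamma'(w)/k .$$
These sets are open. We will show that they are dense. By Baire's theorem they then have a common point, which proves the lemma.

*Step 3: an averaged process.* Fix $\Theta^0=(E^0,R^0)\in\mathcal T$, a small $\varepsilon$, and $w$ satisfying (3.1). By (2.3), there is $\theta\in Y$ with $Lw+\theta\in\mathcal N$ and $|\theta|\le C\varepsilon\|x\|_1$. Define $\Theta^1$ by
$$E^1=\frac{(\dot x-Bu)x^*}{|x|^2},\qquad R^1=\frac{\theta x^*}{|x|\,\|x\|_1},$$
with zero values where $x(t)=0$. Then
$$\|\Theta^1\|_\infty\le C\varepsilon,\qquad\dot x=Bu+E^1x,\qquad\int_0^TR^1x\,dt=\theta .$$

For $\tilde w\in X_0$ and $\tau\to0+$, solve (3.2) with
$$x_\tau(0)=\tau x(0)+\tau^2\tilde x(0),\qquad u_\tau=\tau u+\tau^2\tilde u,\qquad\Theta=\Theta^1+u_{\tau,1}\Theta^0 .$$
We get $x_\tau=\tau x+\tau^2z+o(\tau^2)$ uniformly, where $z(0)=\tilde x(0)$ and
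$$\dot z=E^1z+B\tilde u+\tfrac12f_{xx}[x,x]+(F_xx)u+u_1E^0x .$$
By (3.3),
$$\mathcal G=\tau(Lw+\theta)+\tau^2\big(\tfrac12\omega(w)+\mathcal L(\tilde w)\big)+o(\tau^2),$$
$$\mathcal L(\tilde w)=L\tilde w+\int_0^T(R^1z+u_1R^0x)\,dt .$$

The map $\mathcal L:X_0\to Y$ is affine, and its linear part differs from $L|_{X_0}$ by $O(\varepsilon)$. So it is onto for small $\varepsilon$. By (2.2) and (3.1), we can choose $\tilde w$ so that the coefficient of $\tau^2$ is within $\frac\varepsilon2\gamma'(w)$ of $\mathcal N$. Since $\mathcal N$ is a convex cone, we can then fix $\tau$ so small that
$$\|w_\tau\|<\varepsilon,\qquad\operatorname{dist}(\mathcal G,\mathcal N)<\varepsilon\gamma'(w_\tau).\tag{3.4}$$
Mollifying $\Theta^1$, we may assume that $\Theta^1\in\mathcal T$. This preserves its bound and the strict inequalities (3.4).

*Step 4: oscillations.* With $e_1$ the first basis vector of $\mathbb R^r$, put
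$$\Theta_j=\Theta^0+\frac{2\sin jt}{\sqrt\varepsilon}\,\Theta^1,\qquad u^j=u_\tau+\sqrt\varepsilon\,\sin jt\;e_1 .$$
As $j\to\infty$, we have the weak-* limits
$$u^j\to u_\tau,\qquad u^j_1\Theta_j\to u_{\tau,1}\Theta^0+\Theta^1 .$$
If $\varepsilon+\sqrt\varepsilon<1/k$, then (3.4) shows that $\Theta_j\in U_k$ for large $j$. Since $\|\Theta_j-\Theta^0\|\le C\sqrt\varepsilon$, the set $U_k$ is dense. □

This completes the proof of Theorem 1.2.

## 4. The Case of a Unique Multiplier

**4.1. Monotone factorization.** The next two lemmas do not require $\Lambda$ to be a singleton.

**Lemma 4.1.** *Let $A,B,P$ be bounded and measurable on $\Delta=[t_0,t_1]$. Suppose that all solutions of* (1.4) *on $\Delta$ satisfy*
$$\int_\Delta2(Px,u)\,dt\ge-C_0\Big(|x(t_0)|^2+|x(t_1)|^2+\int_\Delta|x|^2dt\Big).\tag{4.1}$$
*Then* (S) *holds on $\Delta$.*

*Proof.* As before, we may take $A=0$. Define
$$V(t,a)=\inf\Big\{C_0|x(t_0)|^2+\int_{t_0}^t\big(2(Px,u)+C_0|x|^2\big)d\tau:\ \dot x=Bu,\ x(t)=a\Big\}.$$
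Taking $u=0$ bounds $V$ from above. Continuing a solution by $u=0$ and using (4.1) bounds it from below. Thus $|V(t,a)|\le C|a|^2$.

The bijection $(w,w')\mapsto(w+w',w-w')$ shows that $V(t,\cdot)$ satisfies the parallelogram law. Hence $V(t,a)=(S(t)a,a)$ with a bounded symmetric $S$. By concatenation, every solution satisfies
$$(Sx,x)\Big|_t^{t'}\le\int_t^{t'}\big(2(Px,u)+C_0|x|^2\big)d\tau\qquad(t<t').\tag{4.2}$$
For $u=0$, this is the inequality in (S). In particular, $S$ is differentiable almost everywhere.

Let $t$ be a point of differentiability of $S$ and a Lebesgue point of $B$ and $P$. Apply (4.2) with $x(t)=a$ and $u\equiv v$, and let $t'\to t$. We obtain
$$(\dot Sa,a)+2(Sa,Bv)\le2(Pa,v)+C_0|a|^2 .$$
Since $a$ and $v$ are arbitrary, $SB=P^*$. □

**Lemma 4.2.** *If $P[\lambda]$ satisfies* (S) *on $[0,T]$, then*
$$\gamma_\psi[\lambda]\le C_1\Omega[\lambda]+C_2\gamma'\quad\text{on }X.$$
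*The constants $C_1,C_2>0$ depend only on the data, $\sup|S|$, and the constant in* (S).

*Proof.* The matrix $M(t)=CtI-S(t)$ is bounded and nondecreasing. For $w\in X$, put $\mathcal I=\int_0^T(dM\,x,x)\ge0$. Since $P^*u=S\dot x$, Stieltjes integration by parts gives
$$\Omega[\lambda](w)=\mathcal I+O(\gamma'(w)),$$
$$-\bar\psi^*(t)=\int_t^TS\dot x\,d\tau=Sx\Big|_t^T+\int_t^TdM\,x-C\int_t^Tx\,d\tau .$$
The Cauchy–Schwarz inequality yields $\big|\int_t^TdM\,x\big|^2\le|M(T)-M(0)|\,\mathcal I$. Hence
$$|\bar\psi(t)|^2\le C\big(|x(t)|^2+\gamma'(w)+\mathcal I\big),$$
and the assertion follows. □

*Proof of the equivalences in Theorem 1.3.* Lemma 4.2 gives c) ⇒ b). Estimate (1.7) and Theorem 1.2 give b) ⇒ a).

Assume a). Then (1.6) and (2.4) hold, and in particular $\Omega\ge c\gamma'$ on $K$. Since $B\neq0$, the trajectories of (1.4) form an infinite-dimensional space. So we can fix $w^0\in X$ with $Lw^0=0$ and $\|x^0\|_1=1$.

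For any $w\in X$, put $a=\|x\|_1+|Lw|/\varepsilon$. Then $\|x\pm ax^0\|_1\ge|Lw|/\varepsilon$, so both elements $w\pm aw^0$ belong to $K_\varepsilon$. Adding the inequalities $\Omega(w\pm aw^0)\ge0$, we get
$$\Omega(w)\ge-a^2\Omega(w^0)\ge-C\gamma'(w).$$
Lemma 4.1 now gives (S). □

**4.2. Smooth comparison problems.** We prove the last assertion of Theorem 1.3. We use the Goh condition in the following form: if $B,P$ are Lipschitz and $\Omega\ge0$ on $K$, then $PB$ is symmetric for all $t$ ([14]; [1, Theorem 2.1]).

The normalization of Section 2.1 is now smooth. By Lemma 3.1, it suffices to construct a smooth comparison problem whose growth condition implies c).

*Construction.* Some $\alpha_i$ is positive, since otherwise $-\lambda\in\Lambda$. So there is a vector $e\in-\mathcal N$ with $\lambda e=1$.

Number the controls so that the first column $B_1$ of $B$ is not identically zero. Let $\theta_i$ be an orthonormal basis of $Y$. Choose $\kappa_i\in C_0^\infty(0,T)$ with disjoint supports and $\int_0^T\kappa_i^3|B_1|^2dt=2$. Put
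$$\mathcal R(w)=\sum_i\theta_i\int_0^T\kappa_i\,(B_1,x)\,u_2\,dt\in Y .$$
Take the problem with the system $\dot x=Bu$ and the vector of cost and constraints
$$g'p+\mathcal R(w)+\tfrac12\Omega(w)e .$$
Since $\lambda\mathcal R=0$, it is a smooth comparison problem. Suppose that it satisfies the growth condition. Then, for all small $w\in X$,
$$b\gamma'(w)\le\operatorname{dist}\big(Lw+\mathcal R(w),\mathcal N\big)+\tfrac12|e|\,\Omega(w)^+ .\tag{4.3}$$

*Positivity.* For $w\in K$, choose $\tilde w\in X_0$ with $L\tilde w=-\mathcal R(w)$. Apply (4.3) to $\tau w+\tau^2\tilde w$ and let $\tau\to0+$. This gives $\Omega\ge c\gamma'$ on $K$. Hence $PB$ is symmetric.

*Factorization.* By Lemma 4.1, it remains to prove $\Omega(w)\ge-C|Lw|^2$ on $X$. We may assume that $Lw\neq0$ and, by approximation in $L_1$, that $u$ is smooth.

Write $-Lw/|Lw|=\sum_ic_i\theta_i$. For a small $\delta>0$ independent of $w$, put
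$$y^j=\frac\delta j\sum_i\kappa_i(t)\,(c_i\cos jt,\ \sin jt,\ 0,\dots,0)^* .$$
Let $w^j\in X$ be given by $u^j=\dot y^j$ and $x^j(0)=0$. Then $\|w^j\|\le C\delta$, and
$$x^j=By^j+\xi^j,\qquad\xi^j(t)=-\int_0^t\dot By^j\,d\tau=O(j^{-2}).$$
Direct substitution gives
$$Lw^j=O(j^{-2}),\qquad\mathcal R(w^j)=-\tau_jLw+O(j^{-2}),\qquad\text{where }\ \tau_j=\frac{\delta^2}{j|Lw|}.$$
Since $PB$ is symmetric,
$$\int_0^T2(Px^j,u^j)\,dt=-\int_0^T\Big(\big(\tfrac{d}{dt}(PB)\,y^j,y^j\big)+2\big(\tfrac d{dt}(P\xi^j),y^j\big)\Big)dt .$$
Thus $\Omega(w^j)\le C\delta^2j^{-2}$, with $C$ independent of $w$.

Integrals of fixed smooth functions against $x^j$ or $u^j$ are $O(j^{-2})$, and so is $x^j(T)$. Hence the mixed terms of $\mathcal R$ and $\Omega$ between $\tau_jw$ and $w^j$ are $O(j^{-3})$. The value of $L+\mathcal R$ at $\tau_jw+w^j$ is therefore a vector of $Y$ of size $O(j^{-2})$. Write it as $-L\tilde w^j$ with $\tilde w^j\in X_0$, and put
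$$v^j=\tau_jw+w^j+\tilde w^j .$$

The addition of $\tilde w^j$ changes $\mathcal R$ and $\Omega$ by $O(j^{-3})$. For the terms containing both $\tilde x^j$ and $u^j$, this follows by integration by parts. Consequently
$$Lv^j+\mathcal R(v^j)=O(j^{-3}),\qquad\gamma'(v^j)\ge\tau_j^2|p|^2+O(j^{-3}),$$
where $p\ne0$ because $Lw\neq0$.

By (4.3), for large $j$,
$$0<\Omega(v^j)\le\tau_j^2\,\Omega(w)+C\delta^2j^{-2}+O(j^{-3}).$$
In the limit, $\Omega(w)\ge-C\delta^{-2}|Lw|^2$. Theorem 1.3 is proved. □

**4.3. Analytic coefficients.** Let $B^+$ denote the pseudoinverse of $B$. If $PB$ is symmetric and $\ker B\subset\ker P^*$, then the matrix
$$S=Z+Z^*-Z^*BB^+,\qquad Z=P^*B^+,\tag{4.4}$$
is symmetric and satisfies $SB=P^*$.

**Corollary 4.3.** *Let $\Lambda$ be a singleton, and let $B\not\equiv0$ and $P$ be real-analytic on $[0,T]$. The second variation is decisive if and only if, for some $c,C>0$, we have $\Omega\ge c\gamma'$ on $K$ and*
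$$|P^*(t)v|\le C|B(t)v|\qquad\text{for all }t\text{ and }v.$$

*Proof.* Necessity follows from Theorem 1.3 c).

Conversely, $PB$ is symmetric by the Goh condition. Outside a finite set $B$ has constant rank, and on matrices of a given rank the pseudoinverse is a rational function of the entries. So $Z$ and $BB^+$ are meromorphic. Both are bounded, hence they extend analytically to $[0,T]$. Formula (4.4) gives an analytic $S$, and Theorem 1.3 applies. □

## 5. When the State Order Suffices

*Proof of Theorem 1.4 a).* Necessity of (1.8) follows from Theorem 1.2, since $\Gamma[\lambda]\ge\gamma'$. Assume (1.8). We now have $H=\psi(f+Fu)-\alpha_0(f^0+F^0u)$.

Let $\psi^1,Q^1,P^1$ correspond to a multiplier rescaled so that $\alpha_0=1$. For any $\lambda\in\Lambda$, the difference $\chi=\psi[\lambda]-\alpha_0\psi^1$ satisfies $\dot\chi=-\chi A$ and $\chi B=0$. If the left end is free, transversality gives $\chi(0)=0$. Otherwise the system is controllable. In both cases $\chi\equiv0$, so
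$$Q[\lambda]=\alpha_0Q^1,\qquad P[\lambda]=\alpha_0P^1 .$$

The quantity $\psi^1\bar x-\bar x^0$ is constant along linearized solutions. Hence including $\bar x^0$ in $\gamma'$ gives an equivalent order on $K$.

It suffices to prove (S) for $P^1$. Indeed, $H$ does not depend on $x^0$, so the matrices $\alpha_0S$ bordered by zeros then satisfy (S) for the Mayer form, uniformly in $\lambda$. For $w\in K$, take $\lambda$ with $\Omega[\lambda](w)\ge c\gamma'(w)$. Lemma 4.2 and (1.7) give $\Gamma[\lambda](w)\le C\Omega[\lambda](w)$, which is (1.6).

Let $X'$ be the space of solutions of (1.4) whose state vanishes at each non-free end. The first and second differentials of the constraints (1.2) vanish on $X'$. By stationarity with $\alpha_0=1$, the first variation of the cost vanishes there too. Thus $X'\subset K$, and on $X'$ we have $\Omega[\lambda]=\alpha_0\Omega^1$, where
$$\Omega^1(w)=\varphi_0''[p,p]+\int_0^T\big((Q^1x,x)+2(P^1x,u)\big)dt .$$
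Condition (1.8) implies $\Omega^1\ge0$ on $X'$.

We may take $\delta<T/2$ in the definition of regularity. Put $t_0=0$ if the left end is free, and take any $t_0\in(0,\delta)$ otherwise. Choose $t_1$ symmetrically. By controllability, every solution on $[t_0,t_1]$ extends to an element of $X'$ with
$$|x|+|u|\le C\big(|x(t_0)|+|x(t_1)|\big)\quad\text{outside }[t_0,t_1].$$
So (4.1) holds for $P^1$, and Lemma 4.1 gives (S) on $[t_0,t_1]$.

Suppose that the left end is not free. Since $t_0$ is arbitrary, $P^1B$ is symmetric and $\ker B\subset\ker P^{1*}$ almost everywhere on $[0,\delta]$. The matrix $B^+$ is Lipschitz there, because the rank is constant. Hence (4.4) gives a Lipschitz $S$ on $[0,\delta]$. The right end is treated in the same way.

Finally, we glue these matrices by a nonnegative smooth partition of unity. This preserves the equation $SB=P^{1*}$. It also preserves the inequality in (S), since the matrices are bounded. □

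*Proof of Theorem 1.4 b).* Controllability and fixed ends imply that the multiplier is unique and has $\alpha_0>0$. An analytic controllable system is controllable on every subinterval. So if the rank is maximal at both ends, both are regular, and part a) applies.

Let the rank drop at $t=0$. The Smith normal form over the ring of analytic germs at zero gives an integer $k\ge1$, a row $\pi(t)$ and a column $v(t)$ such that
$$\pi(0)\ne0,\qquad\pi B=O(t^k),\qquad Bv=O(t^k),\qquad\pi Bv=t^k+O(t^{k+1}).$$
Replacing $\pi$ by its Taylor polynomial of degree $k$ preserves these relations. Then the row $\zeta=\pi B/t$ is analytic on $[0,T]$. Consider $\hat w=0$ in the problem
$$\dot x=Ax+Bu,\qquad x(0)=x(T)=0,\qquad J=\int_0^T\big(2(\pi x)(\zeta u)+N|x|^2\big)dt .$$
Its second variation is a positive multiple of $J$.

Put $\xi=\pi x$ and $l=\dot\pi+\pi A$. Then $\zeta u=(\dot\xi-lx)/t$. Since $\xi=O(t)$ and $\xi(T)=0$,
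$$\int_0^T2\xi\,\zeta u\,dt=\int_0^T\Big(\frac{\xi^2}{t^2}-\frac{2\xi}t\,lx\Big)dt\ge-\int_0^T(lx)^2dt .$$
So (1.8) holds for large $N$.

On the other hand, $P^*v$ is a positive constant times $\pi^*\zeta v$, which has exact order $t^{k-1}$, whereas $Bv=O(t^k)$. Hence (S) fails for $B,P$. It fails for the Mayer form as well, since the row of the control matrix corresponding to $x^0$ is zero here. By Theorem 1.3, the second variation is not decisive.

For a rank drop at $T$, replace $t$ by $t-T$. □

## 6. Two Examples

**Example 1.** A rank drop at a fixed end can destroy the minimum in the given problem itself, even for polynomial data. On $[0,1]$, consider $\hat w=0$ in the problem
$$\dot x_1=u_1,\qquad\dot x_2=(t^2+x_1)u_2,\qquad x(0)=0,$$
$$J=|x(1)|^2+\int_0^1(x_1^2+2x_2u_2)\,dt .$$
All the hypotheses of Theorem 1.4 a) hold except the constancy of the rank near $t=0$.

With $z(t)=\int_t^1u_2\,ds$, two integrations by parts give
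$$J=|x(1)|^2+\int_0^1\big(x_1^2+(2t+u_1)z^2\big)dt .$$
On $K$, the second variation is a positive multiple of this expression without the term $u_1z^2$. There we also have $x_2=-t^2z+\int_0^t2sz\,ds$. So (1.8) holds.

Now take a nonzero $\phi\in C_0^\infty(0,1)$, and set $z=\varepsilon\tau\phi(t/\tau)$ and $x_1=z\dot z$. Then $\|u\|_\infty=O(\varepsilon)$ and
$$J=-\varepsilon^4\tau^3\int_0^1(\phi\phi')^2ds+O(\varepsilon^2\tau^4).$$
For $\tau=\varepsilon^3\to0$ this is negative, so there is no weak minimum.

This confirms the conclusion of [1, Sec. 7] by an independent example. One is useful because the triangular test functions indicated in [1, Example 2] require controls of order $2^{n/2}$ on the $n$-th interval, and so leave every weak neighborhood.

**Example 2.** With several multipliers, $\Gamma$ cannot be replaced by $\gamma_\psi$ in Theorem 1.2. On $[-1,1]$, let $x,u\in\mathbb R^2$ and
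$$\dot x=b(t)u,\qquad b(t)=t|t|^{1/2},\qquad x(\pm1)=0 .$$
For a symmetric matrix $\Pi$ of trace one, put
$$J_\Pi=\int_{-1}^12\big((\Pi-t^2I)x,u\big)dt .$$
The orthogonal projections of rank one form a circle in the plane of such matrices. Take a triangle with vertices $\Pi_0,\Pi_1,\Pi_2$ containing this circle, and minimize $J_{\Pi_0}$ subject to $J_{\Pi_1}\le0$ and $J_{\Pi_2}\le0$.

At $\hat w=0$, the cone $K$ consists of all solutions with zero ends. The states representing the three integrals contribute nothing to the orders. Up to factors bounded above and away from zero, the second variations are the functionals $J_\Pi$ with $\Pi$ in the triangle.

Given $w\in K$, choose a unit vector $\pi$ orthogonal to $\int_{-1}^1u\,dt$. Put $\Pi=\pi\pi^*$ and $z(t)=\int_t^1(\pi,u)\,ds$, so that $z(\pm1)=0$. Integration by parts gives
$$J_\Pi=I_1+I_2,\qquad I_1=\frac12\int_{-1}^1|t|^{-1/2}|x|^2dt,\qquad I_2=\frac32\int_{-1}^1|t|^{1/2}z^2dt,$$
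and $|\bar\psi(t)|\le|z(t)|+|x(t)|+C\sqrt{I_1}$. Moreover,
$$\gamma'\le2I_1,\qquad\int_{-1}^1|x||z|\,dt\le C\sqrt{I_1I_2},\qquad\|z\|_1\le C\sqrt{I_2}.$$
Hence $\Gamma\le CJ_\Pi$. By Theorem 1.2, $\hat w$ is a weak minimum.

Next, take $y\in C_0^\infty((0,1),\mathbb R^2)$ with linearly independent components and $\int_0^1\dot b\,y\,dt=0$. The controls $u=\frac d{dt}y(t/\tau)$ generate critical variations. As $\tau\to0+$, uniformly over the triangle,
$$J_\Pi=O(\tau^{3/2}),\qquad\bar\psi^*=\Pi y(t/\tau)+O(\tau^2),\qquad\int_{-1}^1|\bar\psi|^2dt\ge c\tau .$$
So (1.6) fails with $\gamma_\psi[\lambda]$ in place of $\Gamma[\lambda]$. By (1.7), no divisor order detects this minimum.

## References

[1] A. Dmitruk, Second order conditions of the weak optimality for problems linear in the control, Commun. Optim. Theory 2026 (2026) 22.

[2] A.V. Dmitruk, Quadratic order conditions of a weak minimum for singular regimes in optimal control problems, Soviet Math. Dokl. 18 (1977) 418–422.

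[3] A.V. Dmitruk, Quadratic conditions for a Pontryagin minimum in an optimum control problem linear in the control. I: A decoding theorem, Math. USSR-Izv. 28 (1987) 275–303.

[4] M.S. Aronna, J.F. Bonnans, A.V. Dmitruk, P.A. Lotito, Quadratic order conditions for bang-singular extremals, Numer. Algebra Control Optim. 2 (2012) 511–546.

[5] M.S. Aronna, Second order necessary and sufficient optimality conditions for singular solutions of partially-affine control problems, Discrete Contin. Dyn. Syst. Ser. S 11 (2018); arXiv:1703.00875.

[6] F. Chittaro, G. Stefani, Minimum-time strong optimality of a singular arc: the multi-input non involutive case, ESAIM Control Optim. Calc. Var. 22 (2016); arXiv:1404.7336.

[7] E.S. Levitin, A.A. Milyutin, N.P. Osmolovskii, Conditions of higher order for a local minimum in extremal problems with constraints, Russian Math. Surveys 33 (1978) 97–168.

[8] H. Maurer, J. Zowe, First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems, Math. Programming 16 (1979) 98–110.

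[9] E. Casas, Second order analysis for bang-bang control problems of PDEs, SIAM J. Control Optim. 50 (2012) 2355–2372.

[10] D.H. Jacobson, J.L. Speyer, Necessary and sufficient conditions for optimality for singular control problems: a limit approach, J. Math. Anal. Appl. 34 (1971) 239–266.

[11] B.P. Molinari, Nonnegativity of a quadratic functional, SIAM J. Control 13 (1975) 792–806.

[12] J. Bochnak, S. Łojasiewicz, A converse of the Kuiper–Kuo theorem, In: Proc. Liverpool Singularities Symposium I, Lecture Notes in Math., vol. 192, pp. 254–261, Springer, 1971.

[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[14] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966) 716–731.
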